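\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\tp}{^\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\Skew}{\mathrm{Skew}}

\title{Exact Quadratic Penalty Functions with the Fewest Symplectic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

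\begin{document}
\maketitle

\begin{abstract}
The $p$ smallest symplectic eigenvalues $d_1\le\dots\le d_p$ of a symmetric positive-definite matrix can be computed by minimizing a trace plus a quadratic penalty on the $p(2p-1)$ equations that define the symplectic Stiefel manifold. In this paper, we ask how many of these equations have to be penalized, and we show that the answer is $p^2$. With fewer linear combinations of the equations, exactness fails for every matrix and every penalty parameter. With $p^2$ of them, we obtain a family of penalty functions whose second-order stationary points are all global minimizers, and we determine the precise threshold of exactness for each. One member keeps the threshold $d_p$ of the full penalty. Another uses only $p^2$ individual entries of the constraint, which asymptotically halves the cost of the penalty term and its gradient. It is exact if and only if the penalty parameter exceeds $d_p^2/(d_1\cdots d_p)^{1/p}$. In the standard eigenvalue problem, by contrast, no equation can be omitted.
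\end{abstract}

\section{Introduction}
For each positive integer $k$, let
\[
J_k=\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix}.
\]
For $1\le p\le n$, the matrices $S\in\R^{2n\times 2p}$ with $S\tp J_nS=J_p$ form the symplectic Stiefel manifold $\mathrm{Sp}(2p,2n)$. By Williamson's theorem \cite{Williamson}, every symmetric positive-definite (SPD) matrix $A\in\R^{2n\times2n}$ admits $S_1,\dots,S_n\in\R^{2n\times2}$ such that
\begin{equation}\label{eq:will}
S_i\tp J_nS_j=\delta_{ij}J_1,\qquad S_i\tp AS_j=\delta_{ij}\mu_iI_2 .
\end{equation}
We call such a list a \emph{Williamson basis}. The numbers $\mu_i>0$ are unique up to order. They are the symplectic eigenvalues of $A$, written in increasing order as $d_1\le\dots\le d_n$. When $\mu_i=d_i$ for all $i$, we call the span of $S_1,\dots,S_p$ a \emph{lowest eigenspace}.

Symplectic eigenvalues describe Gaussian quantum states \cite{Weedbrook} and the excitation energies of the Bethe--Salpeter equation \cite{ShanShao}. In large problems only the smallest ones are usually wanted. Once a lowest eigenspace is known, they are obtained from a Rayleigh--Ritz step of order $2p$.

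\subsection{Solving symplectic eigenvalue problem through penalization}
The trace minimization theorem \cite{Hiroshima,BhatiaJain} states that the minimum of $\frac12\inner{X,AX}$ over $\mathrm{Sp}(2p,2n)$ is $d_1+\dots+d_p$, and \cite{Son} solves this problem by Riemannian optimization. Following the approach of \cite{Wen} to standard eigenvalues, Wang, Xiao and Liu \cite{WXL} proposed the unconstrained model
\begin{equation}\tag{TPM}\label{TPM}
\min_{X\in\R^{2n\times2p}}\ \frac12\inner{X,AX}+\frac\beta4\left\|X\tp J_nX-J_p\right\|_F^2 .
\end{equation}
They showed that its global minimizers span a lowest eigenspace precisely when $\beta>d_p$, and that its second-order stationary points are then global minimizers. Other recent work builds penalty functions for general objectives on the same manifold \cite{ZLXT}, or reshapes the constraint for the purpose of preconditioning \cite{PengGao}.

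Apart from the product $AX$, the cost of \eqref{TPM} comes from the $p(2p-1)$ independent entries of $X\tp J_nX$. However, only the span of a minimizer is used, so the minimizer does not have to be close to symplectic. This raises the question of which equations need to be penalized at all. Given a subspace $\cE$ of the skew-symmetric matrices of order $2p$, with orthogonal projector $\cP$, we consider the partial penalty model
\begin{equation}\tag{PPM}\label{PPM}
\min_{X\in\R^{2n\times2p}}\ f(X):=\frac12\inner{X,AX}+\frac\beta4\left\|\cP\left(X\tp J_nX-J_p\right)\right\|_F^2 ,
\end{equation}
which retains $\dim\cE$ equations. We call \eqref{PPM} \emph{exact} if each of its global minimizers spans a lowest eigenspace.

We have not found this question in the literature, but two lines of work are close to it. First, the symplectic eigenvalues are the positive eigenvalues of the Hermitian pencil $A-\lambda\,\ii J_n$. Trace minimization for such pencils \cite{KV} imposes $Z^*(\ii J_n)Z=I_p$ on $Z\in\C^{2n\times p}$, and this amounts to $p^2$ real equations. That constrained formulation underlies one member of our family. Second, Rubei \cite{Rubei} proved that an affine space of nonsingular real skew-symmetric matrices of order $2p$ has codimension at least $p^2$. De Seguins Pazzis extended this bound to other fields \cite{dSP23} and recently classified the spaces attaining it \cite{dSP26}. These algebraic results supply the candidates for $\cE$. They do not address the minimizers or the stationary points of \eqref{PPM}.

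\subsection{Contributions}
We first prove that \eqref{PPM} is not exact for any $A$ or any $\beta$ when $\dim\cE<p^2$ (Theorem \ref{thm:lower}). We also characterize the subspaces $\cE$ that preserve the condition $\beta>d_p$ of \cite{WXL} (Corollary \ref{cor:herm}).

We then study a family of subspaces $\cE_h$ of dimension $p^2$, which are the real normal forms in the classification mentioned above. Our main result, Theorem \ref{thm:main}, states that for each of them, for every SPD matrix $A$ and for every $\beta>0$, all second-order stationary points of \eqref{PPM} are global minimizers. Theorem \ref{thm:beta} gives the precise threshold of exactness. In particular, write $X=[u_1,\dots,u_p,v_1,\dots,v_p]$ and consider the \emph{triangular penalty function}
\begin{equation}\label{eq:tri}
\frac12\inner{X,AX}+\frac\beta2\sum_{k<l}\left(u_k\tp J_nu_l\right)^2+\frac\beta2\sum_{k\le l}\left(u_k\tp J_nv_l-\delta_{kl}\right)^2 .
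\end{equation}
It never forms a product $v_k\tp J_nv_l$, and it ignores the strict lower triangle of the products $u_k\tp J_nv_l$. Nevertheless it has no spurious local minimizer, and it is exact if and only if
\[
\beta>\frac{d_p^2}{(d_1\cdots d_p)^{1/p}} .
\]

The analysis in \cite{WXL} rests on the fact that $X\tp J_nX$ commutes with $J_p$ at every stationary point. This fails for \eqref{PPM}, where the omitted equations can remain violated by a fixed amount as $\beta\to\infty$. We instead derive a counting inequality from the second-order condition, and show that it forces two Schubert varieties to meet transversally. The resulting eigenvalue inequalities certify global optimality.

\subsection{Organization}
Section \ref{sec:general} treats an arbitrary subspace $\cE$ and proves the lower bound. Section \ref{sec:minimal} analyzes the penalty functions with $p^2$ equations. Section \ref{sec:alg} discusses gradient methods, the penalty parameter and the computational cost. Section \ref{sec:con} concludes the paper.

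\section{Exactness of Partial Penalty Functions}\label{sec:general}
In this section, $\cE$ is arbitrary. We describe the stationary points of \eqref{PPM}, and then deduce necessary and sufficient conditions for exactness.

\subsection{Preliminaries and Notations}
We write $\inner{X,Y}=\tr(X\tp Y)$ and $[X,Y]=XY-YX$ for the inner product and the commutator, and $\oplus$ for direct sums. The space of real skew-symmetric matrices of order $2p$ is $\Skew(2p)$, and $\cE^\perp$ is the orthogonal complement of $\cE$ in it. The singular values of $M\in\Skew(2p)$ occur in equal pairs. We list one from each pair, as $\sigma_1(M)\ge\dots\ge\sigma_p(M)$. Let
\[
\cC:=\{N\in\Skew(2p):NJ_p=J_pN\}.
\]
Then $\dim\cC=p^2$, and $\cC^\perp$ consists of the skew-symmetric matrices that anticommute with $J_p$. Equivalently, $N\in\cC^\perp$ if and only if $NJ_p\tp$ is skew-symmetric.

With each $X$ we associate three skew-symmetric matrices,
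\begin{equation}\label{eq:KOM}
K:=X\tp J_nX,\qquad \Omega:=\beta\,\cP(J_p-K)\in\cE,\qquad M:=K+\Omega/\beta\in J_p+\cE^\perp .
\end{equation}
Direct differentiation gives
\begin{align}
\nabla f(X)&=AX-J_nX\Omega\tp,\label{eq:grad}\\
\nabla^2f(X)(Y,Y)&=\inner{Y,AY}-\inner{\Omega,Y\tp J_nY}+\frac\beta2\left\|\cP\left(X\tp J_nY+Y\tp J_nX\right)\right\|_F^2.\label{eq:hess}
\end{align}
A point is \emph{first-order stationary} if $\nabla f(X)=0$, and \emph{second-order stationary} if in addition $\nabla^2f(X)\succeq0$. Since $A$ is SPD, $f$ is coercive and has a global minimizer.

\subsection{Structure of Stationary Points}
The following proposition extends the description of first-order stationary points in \cite{WXL}. The factor $T$ is now orthogonal but need not be symplectic.

\begin{proposition}\label{prop:first}
Let $X$ be a first-order stationary point of \eqref{PPM}. Then there exist an orthogonal matrix $T$, a Williamson basis as in \eqref{eq:will}, and numbers $\kappa_i,\omega_i\ge0$ such that
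\[
X=\left[\sqrt{\kappa_1}S_1,\dots,\sqrt{\kappa_p}S_p\right]T\tp,\qquad
T\tp KT=\bigoplus_{i=1}^p\kappa_iJ_1,\qquad T\tp\Omega T=\bigoplus_{i=1}^p\omega_iJ_1,
\]
and $\omega_i=\mu_i$ whenever $\kappa_i>0$. Consequently, $T\tp MT=\bigoplus_i\sigma_iJ_1$ with $\sigma_i:=\kappa_i+\omega_i/\beta$.
\end{proposition}

\begin{proof}
By \eqref{eq:grad}, $X\tp AX=K\Omega\tp$. This matrix is symmetric, so $K$ and $\Omega$ commute. They therefore have a common real Schur form, with blocks $\kappa_iJ_1$ and $\omega_iJ_1$. Split $XT$ into pairs of columns $X_1,\dots,X_p$. Then
\[
X_i\tp J_nX_j=\delta_{ij}\kappa_iJ_1,\qquad X_i\tp AX_j=\delta_{ij}\kappa_i\omega_iI_2,\qquad AX_i=\omega_iJ_nX_iJ_1\tp .
\]
Thus $\kappa_i\omega_i\ge0$, and changing signs of columns of $T$ makes both factors nonnegative. If $\kappa_i=0$, then $X_i=0$. Otherwise we set $S_i:=X_i/\sqrt{\kappa_i}$. By the third identity, the $J_n$-orthogonal complement of these pairs is also $A$-orthogonal to them. Williamson's theorem on that complement supplies the remaining pairs.
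\end{proof}

At a second-order stationary point, all of these numbers are determined by the singular values of $M$.

\begin{proposition}\label{prop:second}
Let $X$ be a second-order stationary point of \eqref{PPM}. The indices in Proposition \ref{prop:first} can be ordered so that $\mu_i=d_i$ for $i\le n$, and
\begin{equation}\label{eq:order}
\sigma_1\ge\dots\ge\sigma_p,\qquad \omega_i=\min\{d_i,\beta\sigma_i\}\quad(i\le p).
\end{equation}
Moreover,
\begin{equation}\label{eq:value}
f(X)=\sum_{i=1}^p\varphi_i(\sigma_i),\qquad\text{where }\ \varphi_i(s):=\int_0^s\min\{d_i,\beta t\}\,dt .
\end{equation}
The matrix $X$ spans a lowest eigenspace if $\beta\sigma_p>d_p$, and is rank-deficient otherwise.
\end{proposition}

\begin{proof}
Order the indices so that $\kappa_i>0$ exactly for $i\le q$. We test \eqref{eq:hess} on directions $Y=[Y_1,\dots,Y_p]T\tp$, where unspecified blocks are zero, and we use that $\cP$ does not increase the norm.

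First take $Y_i=S_j$ with $i\le p$ and $q<j\le n$. Then $X\tp J_nY=0$, and \eqref{eq:hess} gives $\omega_i\le\mu_j$. Hence $\mu_1,\dots,\mu_q$ are the $q$ smallest symplectic eigenvalues, and $\omega_i\le d_{q+1}$ for $q<i\le p$.

Next take $Y_j=S_i$ with $i\le q<j\le p$. This gives $0\le2\omega_i-2\omega_j+2\beta\kappa_i$, that is, $\sigma_i\ge\sigma_j$.

Finally, let $i,j\le q$ satisfy $\delta:=(\omega_j-\omega_i)/\beta>0$, and take $Y_j=S_i$ and $Y_i=aS_j$. We obtain
\[
0\le\delta(a^2-1)+\left(\sqrt{\kappa_i}+a\sqrt{\kappa_j}\right)^2 .
\]
For $a=-\sqrt{\kappa_i\kappa_j}/(\delta+\kappa_j)$, the right-hand side equals $\delta\left(\kappa_i/(\delta+\kappa_j)-1\right)$. Thus $\kappa_i\ge\kappa_j+\delta$, which again means $\sigma_i\ge\sigma_j$.

We now sort the indices $i\le q$ by increasing $\omega_i$, breaking ties by decreasing $\sigma_i$. We sort the other blocks of $T$ by decreasing $\sigma_i$. The pairs $S_j$ with $j>q$ do not appear in $X$, so we may sort them separately by increasing $\mu_j$. Then $\omega_i=d_i<\beta\sigma_i$ for $i\le q$, and $\omega_i=\beta\sigma_i\le d_i$ for $i>q$. This proves \eqref{eq:order} and the last assertion. Formula \eqref{eq:value} follows from
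\[
f(X)=\sum_{i=1}^p\left(\kappa_i\omega_i+\frac{\omega_i^2}{2\beta}\right)=\sum_{i=1}^p\left(\sigma_i\omega_i-\frac{\omega_i^2}{2\beta}\right).\qedhere
\]
\end{proof}

\subsection{Conditions for Exactness}
The lower bound adapts the rank reduction argument of Barvinok and Pataki \cite{Barvinok,Pataki}. It holds for each individual $A$, so it cannot be avoided by adapting $\cE$ to $A$.

\begin{theorem}\label{thm:lower}
If $\dim\cE<p^2$, then \eqref{PPM} has a rank-deficient global minimizer for every SPD matrix $A$ and every $\beta>0$.
\end{theorem}

\begin{proof}
Let $X$ be a global minimizer of full rank. By Proposition \ref{prop:first}, after permuting columns we have $X=SG_0^{1/2}T\tp$, where $S\in\mathrm{Sp}(2p,2n)$, $T$ is orthogonal, and $G_0=\Diag(\kappa,\kappa)\succ0$. For any $G\succeq0$ commuting with $J_p$, the matrix $X(G):=SG^{1/2}T\tp$ satisfies
\[
X(G)\tp J_nX(G)=TGJ_pT\tp,\qquad \inner{X(G),AX(G)}=\tr\left(S\tp AS\,G\right).
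\]
Both expressions are linear in $G$. The symmetric matrices commuting with $J_p$ form a space of dimension $p^2$, so this space contains some $G_1\ne0$ with $\cP(TG_1J_pT\tp)=0$. The function $t\mapsto f(X(G_0+tG_1))$ is affine on the closed interval where $G_0+tG_1\succeq0$. It is minimal at the interior point $t=0$, and is therefore constant. The interval has a finite endpoint, which yields a rank-deficient global minimizer.
\end{proof}

\begin{remark}
For the standard eigenvalue problem, the same argument applies to the polar decomposition $X=QG^{1/2}$, with $G$ ranging over all positive semidefinite matrices of order $p$. It shows that the model of \cite{Wen} needs all $p(p+1)/2$ equations of $X\tp X=I_p$.
\end{remark}

The next proposition gives sufficient conditions for exactness. It also identifies the best multiple of $d_p$ that works for all $A$.

\begin{proposition}\label{prop:uniform}
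Let $\sigma_\cE:=\inf\{\sigma_p(M):M\in J_p+\cE^\perp\}$, so that $0\le\sigma_\cE\le1$.
\begin{enumerate}
\item[(a)] If $\beta\sigma_\cE>d_p$, then every second-order stationary point of \eqref{PPM} spans a lowest eigenspace.
\item[(b)] If all matrices in $J_p+\cE^\perp$ are nonsingular, then for each $A$ the same conclusion holds for all sufficiently large $\beta$.
\item[(c)] If $\beta\sigma_\cE<d$, then there is an SPD matrix $A$ with $d_p=d$ for which all global minimizers of \eqref{PPM} are rank-deficient.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is immediate from Proposition \ref{prop:second}. For (b), let $\beta\ge d_1$. At a second-order stationary point, \eqref{eq:KOM} and \eqref{eq:order} give
\[
2\sigma_1\min\{d_1,\beta\sigma_1\}\le\inner{\Omega,M}=\inner{\Omega,J_p}\le2\sum_i\omega_i\le2pd_p .
\]
Hence $\sigma_1\le pd_p/d_1$. So $M$ lies in a compact subset of $J_p+\cE^\perp$ that does not depend on $\beta$. On this set $\sigma_p$ has a positive lower bound, and Proposition \ref{prop:second} applies.

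For (c), choose $M'=T(\bigoplus_is_iJ_1)T\tp\in J_p+\cE^\perp$, with $T$ orthogonal, $s_i\ge0$ and $\beta s_p<d$. Let $A$ have $d_1=\dots=d_{p-1}=\varepsilon$ and $d_p=d$. The point $X=[\sqrt{s_1}S_1,\dots,\sqrt{s_{p-1}}S_{p-1},0]T\tp$ satisfies
\[
f(X)\le\varepsilon\sum_{i<p}s_i+\frac{\beta s_p^2}{2}<\frac{d^2}{2\beta}
\]
for small $\varepsilon$. A global minimizer of full rank would have $\omega_p=d$, and hence a value of at least $d^2/(2\beta)$. This completes the proof.
\end{proof}

\begin{corollary}\label{cor:herm}
Problem \eqref{PPM} is exact for all SPD matrices $A$ and all $\beta>d_p$ if and only if $\cE\supseteq\cC$.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:uniform}, the first condition is equivalent to $\sigma_\cE=1$. This says that $\|(I+tNJ_p\tp)x\|\ge\|x\|$ for all $x$, all real $t$ and all $N\in\cE^\perp$. It holds exactly when every such $NJ_p\tp$ is skew-symmetric, that is, when $\cE^\perp\subseteq\cC^\perp$.
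\end{proof}

\section{Penalty Functions with the Fewest Equations}\label{sec:minimal}
In this section, we first define the subspaces $\cE_h$ and extract a counting inequality from the second-order condition. We then prove two lemmas on spectra. Finally, we establish global optimality and compute the threshold of exactness.

\subsection{Construction}
Fix a vector $h\in\R^p$ of nonnegative \emph{heights}, and put $w:=(-h,h)\in\R^{2p}$. Let $\cS_-$, $\cS_0$ and $\cS_+$ be the spaces of skew-symmetric matrices supported on the positions $(r,s)$ where $w_r+w_s$ is negative, zero and positive, respectively. We write $N_0$ for the component of $N$ in $\cS_0$. The space $\cS_0$ contains $J_p$ and is invariant under $N\mapsto J_p\tp NJ_p$. We define
\[
\cE_h:=\cS_-\oplus(\cS_0\cap\cC),\qquad\text{so that}\qquad \cE_h^\perp=(\cS_0\cap\cC^\perp)\oplus\cS_+ .
\]
Explicitly, $\cE_h$ retains the $p$ equations $u_k\tp J_nv_k=1$, together with two equations for each pair of distinct indices:
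\begin{equation}\label{eq:list}
\begin{array}{lll}
h_k>h_l: & u_k\tp J_nu_l=0, & u_k\tp J_nv_l=0;\\[2pt]
h_k=h_l>0: & u_k\tp J_nu_l=0, & u_k\tp J_nv_l+u_l\tp J_nv_k=0;\\[2pt]
h_k=h_l=0: & u_k\tp J_nu_l+v_k\tp J_nv_l=0, & u_k\tp J_nv_l+u_l\tp J_nv_k=0.
\end{array}
\end{equation}
Thus $\dim\cE_h=p^2$. The choice $h=(p,p-1,\dots,1)$ gives \eqref{eq:tri}. The choice $h=0$ gives $\cE_h=\cC$, whose equations read $Z^*(\ii J_n)Z=I_p$ for the matrix $Z$ with columns $(u_k-\ii v_k)/\sqrt2$.

By the classifications in \cite{dSP26,dSP13}, every affine space of nonsingular matrices of codimension $p^2$ in $\Skew(2p)$ is congruent to some $J_p+\cE_h^\perp$. This motivates the family, but none of our proofs uses it.

We call $Z\in\C^{p\times p}$ \emph{$h$-diagonal} if $Z_{kl}=0$ whenever $h_k\ne h_l$, and $Z_{kl}$ is real whenever $h_k=h_l>0$. The real forms
\[
\hat Z:=\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\\operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix}
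\]
of such matrices are exactly the real matrices commuting with both $J_p$ and $\Diag(w)$. A Hermitian $h$-diagonal matrix can be diagonalized by a unitary $h$-diagonal matrix $U$. Conjugation by $\hat U$ fixes $J_p$ and preserves $\cS_\pm$, $\cS_0$ and $\cC$. In particular, $f(X\hat U)=f(X)$ when $\cE=\cE_h$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every $M\in J_p+\cE_h^\perp$ is nonsingular, and $\det M=1$ if $M\in J_p+\cS_+$.
\item[(b)] If $\Omega\in\cS_-\oplus\cS_0$ commutes with $M\in\cS_0\oplus\cS_+$, then $C:=\Omega M\tp$ is symmetric, commutes with $M$ and $\Diag(w)$, and equals $\Omega_0M_0\tp$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix $D_t:=\exp(-t\,\Diag(w))$ has determinant one, and $D_tMD_t\to M_0$ as $t\to\infty$. Hence $\det M=\det M_0$. Moreover, $M_0=(I+R)J_p$ with $R$ skew-symmetric, and $R=0$ if $M\in J_p+\cS_+$.

(b) A product of commuting skew-symmetric matrices is symmetric and commutes with both factors. A term of $C_{rs}=\sum_t\Omega_{rt}M_{st}$ can be nonzero only if $w_r\le-w_t\le w_s$. By symmetry, $C_{rs}=0$ unless $w_r=w_s$. In that case only $\Omega_0$ and $M_0$ contribute.
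\end{proof}

\subsection{A Counting Inequality at Second-Order Stationary Points}
From now on, $\cE=\cE_h$.

\begin{proposition}\label{prop:C}
At a first-order stationary point of \eqref{PPM}, we have $M\in J_p+\cS_+$. Furthermore, $C:=\Omega M\tp$ is the real form of a Hermitian $h$-diagonal matrix with eigenvalues $c_i:=\sigma_i\omega_i>0$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:first}, $T\tp CT=\bigoplus_ic_iI_2$. Lemma \ref{lem:basic}(a) gives $\sigma_i>0$. Since $\omega_i$ equals either $\mu_i$ or $\beta\sigma_i$, we have $C\succ0$.

Write $\Omega_0=GJ_p$ and $M_0=(I+R)J_p$, where $G$ is symmetric and commutes with $J_p$, and $R$ is skew-symmetric. By Lemma \ref{lem:basic}(b), $C=G(I-R)$, and the symmetry of $C$ gives $GR+RG=0$. The matrices $G(I-tR)$ are symmetric and nonsingular for $0\le t\le1$, and positive definite at $t=1$. Thus $G\succ0$, and $GR+RG=0$ forces $R=0$. It follows that $M_0=J_p$ and that $C=G$ commutes with $J_p$. It also commutes with $\Diag(w)$ by Lemma \ref{lem:basic}(b).
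\end{proof}

After replacing $X$ by a suitable $X\hat U$, we may assume that $C$ is diagonal. For each eigenvalue $a$ of $C$, put
\[
\Gamma_a:=\{k\le p:C_{kk}=a\},\qquad I_a:=\{i\le p:c_i=a\}.
\]
The eigenspace $V_a$ is spanned by the coordinate vectors $e_k,e_{p+k}$ with $k\in\Gamma_a$. It is also spanned by the column pairs of $T$ indexed by $I_a$. Since $M$ commutes with $C$, it is the direct sum of its principal submatrices on the spaces $V_a$. Each summand lies in $J_{|\Gamma_a|}+\cS_+$ for the restricted heights $h|_{\Gamma_a}$, and has singular values $\sigma_i$, $i\in I_a$. Lemma \ref{lem:basic}(a) then gives
\begin{equation}\label{eq:prod}
\prod_{i\in I_a}\sigma_i=1 .
\end{equation}

For $k\ne l$, let $\nu_{kl}$ count the positive numbers among the four numbers $\pm h_k\pm h_l$. Thus $\nu_{kl}$ equals $2$, $1$ and $0$ in the three cases of \eqref{eq:list}. For disjoint index sets, put $\nu(\Gamma,\Gamma'):=\sum_{k\in\Gamma,\,l\in\Gamma'}\nu_{kl}$.

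\begin{proposition}\label{prop:count}
At a second-order stationary point of \eqref{PPM}, any two eigenvalues $a>b$ of $C$ satisfy
\[
\nu(\Gamma_a,\Gamma_b)\le2\,\#\{(i,j)\in I_a\times I_b:\sigma_i>\sigma_j\}.
\]
\end{proposition}

\begin{proof}
Let $W\in\Skew(2p)$. Along the curve $Xe^{tW}$ the trace term is constant, and $K$ becomes $e^{-tW}Ke^{tW}$. Hence
\[
0\le2\,\frac{d^2}{dt^2}\Big|_{t=0}f(Xe^{tW})=\beta\left\|\cP[K,W]\right\|_F^2+\inner{[\Omega,W],[K,W]} .
\]
Substituting $K=M-\Omega/\beta$, we find
\begin{equation}\label{eq:S}
[M,W]\in\cE_h^\perp\quad\Longrightarrow\quad\beta\inner{[\Omega,W],[M,W]}\ge\left\|(\mathrm{Id}-\cP)[\Omega,W]\right\|_F^2 .
\end{equation}

Let $\mathcal W$ be the space of skew-symmetric matrices that map $V_a$ into $V_b$, map $V_b$ into $V_a$, and vanish on the other eigenspaces of $C$. Counting entries gives
\[
\dim(\mathcal W\cap\cS_+)=\nu(\Gamma_a,\Gamma_b).
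\]
A matrix $W\in\mathcal W$ is determined by the $2\times2$ blocks of $T\tp WT$ indexed by $(i,j)\in I_a\times I_b$. Write each block as $W_{ij}'+W_{ij}''$, where $W_{ij}'$ commutes with $J_1$ and $W_{ij}''$ anticommutes with it. These two parts range over orthogonal spaces of dimension two. The corresponding block of $[M,W]$ is
\begin{equation}\label{eq:ad}
J_1\left((\sigma_i-\sigma_j)W_{ij}'+(\sigma_i+\sigma_j)W_{ij}''\right).
\end{equation}
The same formula holds for $\Omega$ and for $M^{-\top}$, with $\sigma_i$ replaced by $\omega_i$ and by $1/\sigma_i$.

Let $\mathcal W_0$ be the kernel of $W\mapsto[M,W]$ in $\mathcal W$. It consists of the components $W_{ij}'$ with $\sigma_i=\sigma_j$. For these pairs $\omega_i=a/\sigma_i\ne b/\sigma_j=\omega_j$, so $W\mapsto[\Omega,W]$ maps $\mathcal W_0$ onto itself. Now \eqref{eq:S} shows that $\mathcal W_0\subseteq\cE_h$. Every $N\in\mathcal W\cap\cS_+$ is therefore orthogonal to $\mathcal W_0$. By \eqref{eq:ad}, it equals $[M,W]$ for a unique $W\in\mathcal W$ orthogonal to $\mathcal W_0$.

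For such $N$ and $W$, Lemma \ref{lem:basic}(a) gives $\det(M+tN)=1$ for all $t$. Thus $M^{-1}N$ is nilpotent, and
\[
\inner{[M^{-\top},W],[M,W]}=\inner{M^{-1}NM^{-1},N}=-\tr\left((M^{-1}N)^2\right)=0 .
\]
We may therefore replace $\Omega$ by $\Omega-aM^{-\top}$ in the inner product of \eqref{eq:S}. The diagonal blocks of this matrix are $0$ for $i\in I_a$ and $-(a-b)\sigma_j^{-1}J_1$ for $j\in I_b$. Using \eqref{eq:ad} and $a>b$, we obtain
\[
0\le\sum_{i\in I_a,\ j\in I_b}\frac1{\sigma_j}\left((\sigma_i-\sigma_j)\|W_{ij}'\|_F^2-(\sigma_i+\sigma_j)\|W_{ij}''\|_F^2\right).
\]
If $W_{ij}'=0$ for all pairs with $\sigma_i>\sigma_j$, then this inequality and $W\perp\mathcal W_0$ force $W=0$. So the linear map $N\mapsto(W_{ij}')_{\sigma_i>\sigma_j}$ is injective on $\mathcal W\cap\cS_+$. Comparing dimensions completes the proof.
\end{proof}

\begin{remark}
For the triangular penalty function, every $\nu_{kl}$ equals $2$. Proposition \ref{prop:count} would then require $\sigma_i>\sigma_j$ on all of $I_a\times I_b$, contrary to \eqref{eq:prod}. Hence $C$ is a multiple of the identity. For general $h$, the matrix $C$ may have several eigenvalues, and the next subsection deals with this case.
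\end{remark}

\subsection{Two Lemmas on Spectra}
Let $\cH_h$ be the space of Hermitian matrices of order $p$ that are orthogonal to all Hermitian $h$-diagonal matrices. Explicitly,
\[
\cH_h=\{H=H^*:\ \operatorname{Re}H_{kl}=0\text{ if }h_k=h_l>0,\quad H_{kl}=0\text{ if }h_k=h_l=0\}.
\]
Let $\Delta_h\subset\R^p$ be the set of spectra of these matrices, each listed in decreasing order. The entries of any vector in $\Delta_h$ sum to zero.

The first lemma converts the singular value problem for $J_p+\cS_+$ into an eigenvalue problem for $\cH_h$. It is in the spirit of the nonlinear convexity theorems of \cite{Kostant,Ban}. The idea of deforming a multiplicative problem into an additive one appears in \cite{Duistermaat,AMW}.

\begin{lemma}\label{lem:lin}
$\Delta_h=\left\{\left(\log\sigma_1(M),\dots,\log\sigma_p(M)\right):M\in J_p+\cS_+\right\}$.
\end{lemma}

\begin{proof}
Both sets consist of decreasing vectors with sum zero. Fix such a vector $\lambda$. For $0<s\le1$, say that $\lambda$ is \emph{realized at $s$} if some $M=J_p+sN$ with $N\in\cS_+$ has $\sigma_i(M)=e^{s\lambda_i}$ for all $i$. Say that $\lambda$ is realized at $0$ if it is the spectrum of some $H\in\cH_h$. We prove by induction on $p$ that the set $\Sigma$ of such parameters $s$ is either empty or all of $[0,1]$. The case $p=1$ is trivial.

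We first connect the two definitions. The columns of $Q_0:=\frac1{\sqrt2}[I_p,\,-\ii I_p]\tp$ form an orthonormal basis of the eigenspace of $\ii J_p$ for the eigenvalue $1$. For small $N\in\cS_+$, extend $Q_0$ smoothly to an orthonormal basis $Q(N)$ of the positive spectral subspace of $\ii(J_p+N)$, and put
\[
\Psi(N):=\log\left(Q(N)^*\,\ii(J_p+N)\,Q(N)\right).
\]
This Hermitian matrix has eigenvalues $\log\sigma_i(J_p+N)$, and hence trace zero. Since $\Psi(0)=0$, the map $\Psi_s(N):=\Psi(sN)/s$ extends smoothly to $s=0$. Differentiating and using $Q^*Q=I$, we obtain
\[
\Psi_0(N)=Q_0^*\,\ii N\,Q_0=\tfrac12\left(B+B\tp+\ii G\right)\qquad\text{for }N=\begin{bmatrix}0&B\\-B\tp&G\end{bmatrix}\in\cS_+ .
\]
Here $B_{kl}$ is free when $h_l>h_k$, the skew-symmetric entry $G_{kl}$ is free when $h_k+h_l>0$, and all other entries vanish. So $\Psi_0$ maps $\cS_+$ bijectively onto $\cH_h$.

The set $\Sigma$ is closed. Indeed, $J_p$ is orthogonal to $\cS_+$, so a realization at $s>0$ satisfies
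\[
\|N\|_F^2=\frac2{s^2}\sum_i\left(e^{2s\lambda_i}-1-2s\lambda_i\right),
\]
which is bounded on $(0,1]$. We can therefore pass to limits, using $\Psi_s$ when $s\to0$.

It remains to prove that $\Sigma$ is open. Take a realization $M$ or $H$ at $s_0\in\Sigma$. Suppose that there is a nonscalar Hermitian $h$-diagonal matrix $Z$ such that $\hat Z$ commutes with $M$, or $Z$ commutes with $H$. After $Z$ is diagonalized by a unitary $h$-diagonal matrix, the realization becomes a direct sum of realizations for restrictions of $h$ to smaller index sets. By induction, the corresponding parts of $\lambda$ are realized at every $s$. Taking direct sums gives $\Sigma=[0,1]$. We may thus assume that no such $Z$ exists.

If $s_0=0$, consider the equation $\Psi_s(N)-UHU^*=0$ in the space of traceless Hermitian matrices, with unknowns $N\in\cS_+$ and $U$ unitary. At $s=0$ it has the solution $(\Psi_0^{-1}(H),I)$. A traceless Hermitian matrix orthogonal to the range of the derivative in $(N,U)$ is $h$-diagonal and commutes with $H$, so it is zero. The implicit function theorem gives solutions for all small $s$.

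If $s_0>0$, we work in the smooth hypersurface $\{\det=1\}$ of $\Skew(2p)$, whose normal at $M$ is $M^{-\top}$. It contains both $J_p+\cS_+$ and the orbit of $M$ under orthogonal conjugation. A matrix $\Omega$ orthogonal to both tangent spaces at $M$ lies in $\cS_-\oplus\cS_0$ and commutes with $M$. By Lemma \ref{lem:basic}(b), $\Omega M\tp=\Omega_0J_p\tp$ is symmetric, so it commutes with $J_p$. It also commutes with $\Diag(w)$ and $M$, and is therefore scalar by our assumption. Thus $\Omega$ is a multiple of $M^{-\top}$, and the two submanifolds meet transversally in the hypersurface. The intersection persists when the singular values $e^{s_0\lambda_i}$ of the orbit are deformed to $e^{s\lambda_i}$ with $s$ near $s_0$.

Hence $\Sigma$ is open and closed in $[0,1]$. Comparing $s=0$ with $s=1$ completes the proof.
\end{proof}

The second lemma turns the counting inequality into an inequality valid on all of $\Delta_h$. We use the Schubert calculus method developed for Horn's problem; see \cite{Fulton,BS}, and \cite{Belkale} for the use of tangent spaces.

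\begin{lemma}\label{lem:horn}
Let $\Gamma$ and $I$ be nonempty proper subsets of $\{1,\dots,p\}$ of equal size, with complements $\Gamma^c$ and $I^c$. Suppose that a decreasing vector $\lambda\in\R^p$ satisfies the following conditions:
\begin{enumerate}
\item[(i)] $(\lambda_i)_{i\in I}\in\Delta_{h|_\Gamma}$ and $(\lambda_j)_{j\in I^c}\in\Delta_{h|_{\Gamma^c}}$;
\item[(ii)] $\lambda_i>\lambda_j$ whenever $i\in I$, $j\in I^c$ and $i<j$;
\item[(iii)] $\nu(\Gamma,\Gamma^c)\le2\,\#\{(i,j)\in I\times I^c:i<j\}$.
\end{enumerate}
Then $\sum_{i\in I}\lambda_i'\ge0$ for every $\lambda'\in\Delta_h$.
\end{lemma}

\begin{proof}
We recall the standard facts that are needed. Let $G$ be Hermitian of order $m$, with a chosen orthonormal eigenbasis $x_1,\dots,x_m$ for the eigenvalues $\lambda_1(G)\ge\dots\ge\lambda_m(G)$. For $L\subseteq\{1,\dots,m\}$, define two Schubert varieties of subspaces $F\subseteq\C^m$ of dimension $|L|$:
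\begin{align*}
\cX^{\ge}(G,L)&:=\{F:\dim(F\cap\mathrm{span}(x_1,\dots,x_r))\ge|L\cap[1,r]|\text{ for all }r\},\\
\cX^{\le}(G,L)&:=\{F:\dim(F\cap\mathrm{span}(x_r,\dots,x_m))\ge|L\cap[r,m]|\text{ for all }r\}.
\end{align*}
The trace of the compression of $G$ to $F$ is at least $\sum_{i\in L}\lambda_i(G)$ on the first variety, and at most this sum on the second. This is the Hersch--Zwahlen inequality, and it follows by choosing an orthonormal basis of $F$ adapted to the flag. Both varieties are smooth at $\mathrm{span}(x_i:i\in L)$, which lies in their open cells. Their tangent spaces there are spanned by the maps $x_jx_i^*$ with $i\in L$ and $j\notin L$, where $j<i$ for the first variety and $j>i$ for the second.

By (i), there is a matrix $H=H^+\oplus H^-\in\cH_h$, split along $\Gamma$ and $\Gamma^c$, whose summands have spectra $(\lambda_i)_{i\in I}$ and $(\lambda_j)_{j\in I^c}$. Choose its eigenbasis so that the vectors indexed by $I$ span $\C^\Gamma$. For each value $t$ taken by $h$, let $H_t=H_t^+\oplus H_t^-$ be the principal submatrix on $\{k:h_k=t\}$. Merge eigenbases of $H_t^+$ and $H_t^-$ in decreasing order of eigenvalues, placing those of $H_t^-$ first in case of ties. Let $L_t$ be the set of positions occupied by those of $H_t^+$. Put
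\[
\cX:=\cX^{\le}(H,I),\qquad \cY:=\Big\{\bigoplus_tF_t:\ F_t\in\cX^{\ge}(H_t,L_t)\Big\}.
\]
These projective varieties lie in the same Grassmannian, and both are smooth at $\C^\Gamma$.

We claim that they meet transversally at this point. On the tangent space $\mathrm{Hom}(\C^\Gamma,\C^{\Gamma^c})$ of the Grassmannian, consider the Hermitian form
\[
Z\longmapsto\tr(Z^*ZH^+)-\tr(Z^*H^-Z).
\]
By (ii), it is positive definite on the tangent space of $\cX$. Tangent vectors of $\cY$ are block diagonal with respect to the heights, so on them the form involves only the blocks $H_t^\pm$, and it is negative semidefinite. The two tangent spaces therefore intersect trivially, and the complex dimensions satisfy
\begin{equation}\label{eq:dim}
\dim\cX+\dim\cY\le|\Gamma|\,|\Gamma^c| .
\end{equation}

By (iii), $\dim\cX\ge\nu(\Gamma,\Gamma^c)/2$. The dimension of $\cY$ is the number of pairs $(\alpha,\alpha')$ of eigenvalues of $H_t^+$ and $H_t^-$ with $\alpha\le\alpha'$, summed over $t$. For $t=0$ all pairs count, since $H_0=0$. For $t>0$ the matrices $H_t^\pm$ are purely imaginary, so their spectra are symmetric about zero. Hence exactly half of the pairs with $\alpha\ne\alpha'$ count. Let $z$ be the number of pairs with $\alpha=\alpha'$, summed over $t>0$. By the definition of $\nu$,
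\[
\dim\cY=|\Gamma|\,|\Gamma^c|-\tfrac12\nu(\Gamma,\Gamma^c)+\tfrac12z .
\]
It follows that $z=0$ and that equality holds in \eqref{eq:dim}, which proves the claim. Moreover, for $t>0$ the spectra of $H_t^+$ and $H_t^-$ are symmetric and disjoint. So $L_t$ is invariant under reversal of the order of positions.

By transversality, the set of $g\in\mathrm{GL}_p(\C)$ with $g\cX\cap\cY\ne\emptyset$ contains a Euclidean neighborhood of the identity. This set is Zariski closed because $\cX$ and $\cY$ are projective. It is therefore all of $\mathrm{GL}_p(\C)$.

Now let $H'\in\cH_h$ have spectrum $\lambda'$. Form the two varieties from $H'$, using the same sets $I$ and $L_t$. They are unitary translates of $\cX$ and $\cY$, so they have a common point $F=\bigoplus_tF_t$. Then
\[
\sum_{i\in I}\lambda_i'\ \ge\ \tr(H'|_F)=\sum_t\tr(H_t'|_{F_t})\ \ge\ \sum_t\sum_{i\in L_t}\lambda_i(H_t')=0 .
\]
The last equality holds because $H_0'=0$, while for $t>0$ the spectrum of $H_t'$ is symmetric and $L_t$ is invariant under reversal.
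\end{proof}

\subsection{Global Optimality and the Threshold of Exactness}
With $\varphi_i$ as in \eqref{eq:value}, define $\Phi_\beta(\lambda):=\sum_{i=1}^p\varphi_i(e^{\lambda_i})$. Its $i$-th partial derivative is $e^{\lambda_i}\min\{d_i,\beta e^{\lambda_i}\}$, which is continuous and strictly increasing in $\lambda_i$. Hence $\Phi_\beta$ is strictly convex. Let $\bar\Delta_h$ be the closed convex hull of $\Delta_h$. We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $\cE=\cE_h$ for any vector of heights $h$. For every SPD matrix $A$ and every $\beta>0$, each second-order stationary point of \eqref{PPM} is a global minimizer. At every such point, $\lambda:=(\log\sigma_i(M))_{i\le p}$ belongs to $\Delta_h$ and is the unique minimizer of $\Phi_\beta$ over $\bar\Delta_h$, and $f(X)=\Phi_\beta(\lambda)$.
\end{theorem}

\begin{proof}
Let $X$ be second-order stationary, with $C$ diagonal and the indices ordered as in Proposition \ref{prop:second}. Then $f(X)=\Phi_\beta(\lambda)$ and $\nabla\Phi_\beta(\lambda)=(c_1,\dots,c_p)$. By Proposition \ref{prop:C} and Lemma \ref{lem:lin}, $\lambda\in\Delta_h$. By \eqref{eq:prod}, $\sum_ic_i\lambda_i=0$.

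For $\tau>0$, put $I:=\{i:c_i>\tau\}$ and $\Gamma:=\bigcup_{a>\tau}\Gamma_a$. We claim that
\begin{equation}\label{eq:level}
\sum_{i\in I}\lambda_i'\ge0\qquad\text{for all }\lambda'\in\Delta_h .
\end{equation}
The sum is zero if $I$ or $I^c$ is empty. Otherwise we verify the hypotheses of Lemma \ref{lem:horn}. The matrix $M$ splits along $\Gamma$ and $\Gamma^c$, and Lemma \ref{lem:lin} applied to the two summands gives (i). If $i<j$ and $\sigma_i=\sigma_j$, then $c_i\le c_j$ by \eqref{eq:order}, and this gives (ii). Since $\sigma_i>\sigma_j$ implies $i<j$, summing Proposition \ref{prop:count} over $a>\tau\ge b$ gives (iii). This proves \eqref{eq:level}.

Inequality \eqref{eq:level} extends to $\bar\Delta_h$. Integrating over $\tau$, we obtain for every $\lambda'\in\bar\Delta_h$ that
\[
\nabla\Phi_\beta(\lambda)\tp(\lambda'-\lambda)=\sum_ic_i\lambda_i'=\int_0^\infty\sum_{i:\,c_i>\tau}\lambda_i'\ d\tau\ge0 .
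\]
So $\lambda$ is the unique minimizer of $\Phi_\beta$ over $\bar\Delta_h$. In particular, $f$ takes the same value at all second-order stationary points. A global minimizer exists and is one of these points, which completes the proof.
\end{proof}

The threshold of exactness is now determined by a problem in $p$ variables that does not involve $\beta$.

\begin{theorem}\label{thm:beta}
The function $\Phi(\lambda):=\sum_{i=1}^pd_ie^{\lambda_i}$ has a unique minimizer $\lambda^*$ over $\Delta_h$. Problem \eqref{PPM} with $\cE=\cE_h$ is exact if and only if
\[
\beta>\beta_h:=d_p\,e^{-\lambda_p^*}.
\]
In that case its minimum is $\Phi(\lambda^*)-\frac1{2\beta}\sum_{i=1}^pd_i^2$. Otherwise all its global minimizers are rank-deficient. Furthermore, $d_p\le\beta_h\le d_p^2/d_1$.
\end{theorem}

\begin{proof}
The function $\Phi$ is strictly convex, and it is coercive on the hyperplane $\sum_i\lambda_i=0$. Let $\lambda^*$ be its unique minimizer over $\bar\Delta_h$, and let $\lambda(\beta)$ be that of $\Phi_\beta$. The vectors in $\bar\Delta_h$ are decreasing. So on the relatively open set $O_\beta:=\{\lambda\in\bar\Delta_h:\beta e^{\lambda_p}>d_p\}$ we have
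\[
\Phi_\beta=\Phi-\frac1{2\beta}\sum_{i=1}^pd_i^2 .
\]
If one of $\lambda^*$ and $\lambda(\beta)$ lies in $O_\beta$, then it is a local minimizer of both convex functions, and hence $\lambda^*=\lambda(\beta)$. Thus $\lambda(\beta)\in O_\beta$ if and only if $\beta>\beta_h$. Theorem \ref{thm:main} and Proposition \ref{prop:second} now give the assertions on exactness, rank and minimum value. Taking $\beta>\beta_h$ also shows that $\lambda^*\in\Delta_h$.

Since $\lambda_p^*\le0$, we have $\beta_h\ge d_p$. For $\beta>\beta_h$ we have $c_i=d_ie^{\lambda_i^*}$. By \eqref{eq:prod}, $c_p$ is the geometric mean of those $d_i$ for which $c_i=c_p$. Therefore $\beta_h=d_p^2/c_p\le d_p^2/d_1$.
\end{proof}

Three choices of $h$ lead to closed formulas. The last one is a counterpart of the geometric mean decomposition of \cite{JHL}.

\begin{corollary}\label{cor:three}
Let $\bar d:=(d_1\cdots d_p)^{1/p}$. The quantities in Theorem \ref{thm:beta} take the following values.
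\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
Penalty & $h$ & $e^{\lambda_i^*}$ & $\Phi(\lambda^*)$ & $\beta_h$\\\hline
Hermitian & $(0,\dots,0)$ & $1$ & $\sum_id_i$ & $d_p$\\
Symmetric & $(1,\dots,1)$ & $\sqrt{d_{p+1-i}/d_i}$ & $\sum_i\sqrt{d_id_{p+1-i}}$ & $d_p\sqrt{d_p/d_1}$\\
Triangular & $(p,\dots,1)$ & $\bar d/d_i$ & $p\,\bar d$ & $d_p^2/\bar d$\\\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
In the first case $\cH_h=\{0\}$. In the second, $\cH_h$ consists of the purely imaginary Hermitian matrices, so $\Delta_h$ consists of the decreasing vectors with $\lambda_i=-\lambda_{p+1-i}$. In the third, $\cH_h$ consists of the Hermitian matrices with zero diagonal. Conjugating $\Diag(\lambda)$ by the unitary Fourier matrix shows that $\Delta_h$ then contains every decreasing vector with sum zero. In the last two cases, the arithmetic--geometric mean inequality identifies the minimizer.
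\end{proof}

\begin{remark}
The omitted equations are in general not satisfied at the solution. For $\beta>\beta_h$, every global minimizer has
\[
\left\|(\mathrm{Id}-\cP)(X\tp J_nX-J_p)\right\|_F^2=\|M-J_p\|_F^2=2\sum_{i=1}^p\left(e^{2\lambda_i^*}-1\right).
\]
This quantity does not depend on $\beta$. For the symmetric and triangular penalties, it is positive unless $d_1=d_p$. The minimizers then stay away from $\mathrm{Sp}(2p,2n)$ as $\beta\to\infty$, although they span a lowest eigenspace.
\end{remark}

\section{Algorithmic Consequences}\label{sec:alg}

\subsection{Gradient Methods for the Partial Penalty Problem}
Together with standard results, Theorem \ref{thm:main} yields a global guarantee for the iteration $X^{(k+1)}=X^{(k)}-\gamma\nabla f(X^{(k)})$.

\begin{corollary}
Let $\cE=\cE_h$ and $\beta>\beta_h$, and draw $X^{(0)}$ from an absolutely continuous distribution with bounded support. For every sufficiently small fixed step-size $\gamma>0$, the iterates converge almost surely to a matrix that spans a lowest eigenspace.
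\end{corollary}

\begin{proof}
Choose a sublevel set of $f$ that contains the support. It is compact. Let $1/\gamma$ exceed the norms of $\nabla f$ and $\nabla^2f$ at all points within distance one of this set. Each step then decreases $f$ by at least $\frac\gamma2\|\nabla f(X^{(k)})\|_F^2$, so the iterates remain in the set. A bounded gradient sequence with this descent property converges to a stationary point when $f$ is analytic \cite{AMA}. The iteration map is a local diffeomorphism at every point of the set. By the center-stable manifold argument of \cite{Lee}, the initial points whose limit has a negative Hessian eigenvalue form a null set. Theorems \ref{thm:main} and \ref{thm:beta} complete the proof.
\end{proof}

In \cite{WXL}, the local rate is assessed through the Hessian restricted to directions $Y$ whose columns lie in the span of $S_{p+1},\dots,S_n$. At a minimizer of full rank, the last term of \eqref{eq:hess} vanishes on these directions, and $\Omega$ is orthogonally similar to $\bigoplus_{i\le p}d_iJ_1$. This restricted Hessian therefore has the same eigenvalues for \eqref{PPM} as for \eqref{TPM}. The curvature within the lowest eigenspace does depend on $\cE$.

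\subsection{Choice of the Penalty Parameter}
The threshold of the triangular penalty function exceeds $d_p$ by the factor $d_p/\bar d$. This factor is bounded independently of $p$ when the spectrum grows like a power. For example, if $d_i$ is proportional to $i^\alpha$ with $\alpha>0$, then $p!>(p/e)^p$ gives $\beta_h<e^\alpha d_p$. When $d_p/\bar d$ is large, the Hermitian penalty function retains the threshold $d_p$. By Corollary \ref{cor:herm}, it is the only choice with $p^2$ equations that does so for all $A$. In every case, Theorem \ref{thm:beta} shows that an insufficient $\beta$ is revealed by a rank-deficient minimizer.

\subsection{Cost Analysis and Comparison}
Each independent entry of $X\tp J_nX$ that is used costs $2n$ multiplications. It creates two nonzero entries of $\Omega$, which cost another $4n$ multiplications in \eqref{eq:grad}. Table \ref{tab:cost} lists the totals for conventional real matrix multiplication. For the triangular penalty function, the ratio to \eqref{TPM} is $p/(2p-1)$.

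\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Penalty & Equations & Entries of $X\tp J_nX$ & Multiplications\\\hline
Full \eqref{TPM} & $p(2p-1)$ & $p(2p-1)$ & $6np(2p-1)$\\
Hermitian & $p^2$ & $p(2p-1)$ & $6np(2p-1)$\\
Symmetric & $p^2$ & $p(3p-1)/2$ & $3np(3p-1)$\\
Triangular \eqref{eq:tri} & $p^2$ & $p^2$ & $6np^2$\\\hline
\end{tabular}
\caption{Cost of the penalty term and its gradient, up to $\mathcal O(p^2)$ operations.}
\label{tab:cost}
\end{table}

These figures are costs per iteration. We have not run numerical experiments, and we make no claim about iteration counts or running times.

\section{Conclusion}\label{sec:con}
In this paper, we determine how many symplecticity equations an exact quadratic penalty function for the symplectic eigenvalue problem requires. Fewer than $p^2$ equations never suffice. For each of the systems $\cE_h$ with $p^2$ equations, all second-order stationary points are global minimizers, and the threshold of exactness is given by a convex problem in $p$ variables. The triangular system asymptotically halves the cost of the penalty term.

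Two questions remain for future work. For a system that is only congruent to some $\cE_h$, Proposition \ref{prop:uniform} shows that second-order stationary points span a lowest eigenspace when $\beta$ is large, but we do not know whether they are always global minimizers. It would also be useful to learn which heights $h$ give the best conditioning within the lowest eigenspace.

\end{document}
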